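# A Short Convergence Proof for a Perturbed Feasible SQCQP Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the two convergence theorems of Tang, Jian and Zheng for their perturbed feasible sequential quadratically constrained quadratic programming (SQCQP) algorithm, under the original assumptions. Suppose that the functions are $C^1$, that the iterates, the positive semidefinite model matrices, the parameters and the multipliers of the step bound are bounded, and that the Mangasarian-Fromovitz condition holds at accumulation points. Then the algorithm either stops at a Fritz John point, or every accumulation point is a KKT point. The original theorem asserts this for one accumulation point. Suppose further that the functions are $C^3$, exact Hessians are eventually used, the objective matrices are uniformly positive definite, and the parameter controlling the step bound tends to zero. Then an infinite sequence of iterates converges superlinearly.

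**Key words** SQCQP, feasible directions, Mangasarian-Fromovitz constraint qualification, global convergence, superlinear convergence

This note concerns the problem

$$\min_{x\in R^n} f_0(x)\quad \text{s.t. } f_i(x)\le 0,\ i\in I=\{1,\dots,m\}. \tag{1}$$

We write $F$ for its feasible set, $I_0=\{0\}\cup I$, and $g_i=\nabla f_i$. A point $x\in F$ is a Fritz John point if some nonzero $(\mu,u)\ge0$ satisfies $\mu g_0(x)+\sum_{i\in I}u_ig_i(x)=0$ and $u_if_i(x)=0$, $i\in I$. It is a Karush-Kuhn-Tucker (KKT) point if this is possible with $\mu>0$.

SQCQP methods [1–4] model the constraints as well as the objective to second order, which allows full steps without a correction direction. Jian [4] gave a version whose iterates stay feasible. Following a perturbation idea of Liu [5], Tang, Jian and Zheng [6] added a multiple of the identity to the objective matrix of that version, and obtained global convergence with only positive semidefinite matrices. Their proof distinguishes whether the perturbation is reduced finitely or infinitely often, in order to find a subsequence of directions tending to zero. The passage to a KKT point and the superlinear rate are then referred to the proofs of Theorems 3.2 and 4.2 in Reference [4]. (Our description of Reference [4] relies on the account in Reference [6].) General criteria for superlinear convergence of perturbed SQP iterations are also available [7,8], but they start from a convergent primal-dual sequence and rest on an error bound for the KKT system.

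We prove both theorems of Reference [6] directly, with two simplifications. First, we follow the scalar variable $z_k$ of the subproblem instead of the direction. One identity shows that $z_k$ controls the Fritz John residual, and the line search forces $z_k\to0$ along the whole sequence. This removes the case distinction and also bounds the multipliers. Second, one limiting argument gives both the convergence of the iterates and its rate. We need no separate proof that KKT points are isolated, no identification of the active set, and no convergence of the multiplier sequence. Beyond calculus and linear algebra, the only result quoted is the KKT theorem for convex programs.

The underlying techniques are classical. Measuring stationarity by the value of the direction subproblem goes back to Topkis and Veinott [9] and Pironneau and Polak [10]. Dividing by the distance to a solution and contradicting a second-order condition is a standard device in stability analysis and in the study of Newton-type methods [7,11,12]. The mechanism that makes unit steps feasible is built into Jian's subproblem [4]. What is offered here is the short route from these ideas to the theorems.

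## 1 Algorithm

The algorithm and Assumptions 1–5 are those of Reference [6].

**Assumption 1** Each $f_i$, $i\in I_0$, is continuously differentiable.

Fix constants $\gamma_i>0$ $(i\in I_0)$, $c>0$ and $\tau>1$, and let $E$ be the identity matrix. Given $x^k\in F$, parameters $\nu_k,\sigma_k>0$ and symmetric positive semidefinite matrices $G_i^k$ $(i\in I_0)$, put

$$q_i^k(d)=f_i(x^k)+g_i(x^k)^Td+\tfrac12d^TG_i^kd,\quad i\in I.$$

The subproblem is

$$\begin{aligned}\min_{(z,d)\in R^{n+1}}\ &\gamma_0z+\tfrac12d^T(G_0^k+\nu_kE)d\\ \text{s.t. }\ &g_0(x^k)^Td\le\gamma_0z,\\ &q_i^k(d)\le\gamma_i\sigma_kz,\quad i\in I,\\ &\tfrac12\sigma_k\|d\|^2\le c\sigma_k^{2\tau+1}.\end{aligned}\tag{2}$$

The constraints bound $d$ and bound $z$ from below, and $(z,d)=(1,0)$ satisfies them all strictly. Hence (2) has a solution $(z_k,d^k)$. For a differentiable convex program with a strictly feasible point, the solutions are exactly the KKT points [13, Section 28]. So the three groups of constraints have nonnegative multipliers $\mu_k$, $u^k=(u_i^k)_{i\in I}$ and $v_k$. With

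$$H_k=G_0^k+(\nu_k+\sigma_kv_k)E,\qquad W_k=H_k+\sum_{i\in I}u_i^kG_i^k,$$

the KKT conditions that we shall use are

$$W_kd^k+\mu_kg_0(x^k)+\sum_{i\in I}u_i^kg_i(x^k)=0,\tag{3}$$

$$\gamma_0\mu_k+\sigma_k\sum_{i\in I}\gamma_iu_i^k=\gamma_0,\tag{4}$$

$$\mu_k\big(g_0(x^k)^Td^k-\gamma_0z_k\big)=0,\qquad u_i^k\big(q_i^k(d^k)-\gamma_i\sigma_kz_k\big)=0,\ i\in I.\tag{5}$$

Note that $H_k$ is positive definite and $W_k-H_k$ is positive semidefinite.

**Lemma 1** Under Assumption 1,

$$-\gamma_0z_k=\tfrac12(d^k)^T(H_k+W_k)d^k+\sum_{i\in I}u_i^k|f_i(x^k)|.\tag{6}$$

Consequently,

$$g_0(x^k)^Td^k\le\gamma_0z_k\le-(d^k)^TG_0^kd^k\le0,\tag{7}$$

$$\gamma_0|z_k|\le\|g_0(x^k)\|\,\|d^k\|,\qquad \|d^k\|\le\sqrt{2c}\,\sigma_k^\tau.\tag{8}$$

If $z_k=0$, then $x^k$ is a Fritz John point of problem (1). Otherwise $z_k<0$ and $d^k\neq0$.

**Proof** Take the inner product of (3) with $d^k$, and use (5) and then (4). Omitting $k$ and the argument $x^k$, we get

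$$\begin{aligned}0&=d^TWd+\mu\gamma_0z+\sum_{i\in I}u_i\big(\gamma_i\sigma z-f_i-\tfrac12d^TG_id\big)\\&=d^TWd+\gamma_0z+\sum_{i\in I}u_i|f_i|-\tfrac12d^T(W-H)d.\end{aligned}$$

This is (6). Together with the first and last constraints of (2), it gives (7) and (8). If $z_k=0$, then (6) forces $d^k=0$ and $u_i^kf_i(x^k)=0$ for all $i\in I$. Thus (3) is the Fritz John equation, and $(\mu_k,u^k)\ne0$ by (4). If $z_k\neq0$, then (7) gives $z_k<0$ and $d^k\ne0$. ∎

**Algorithm A** [6]

**Step 0** Take $\alpha\in(0,\frac12)$, $\beta,\eta,\theta\in(0,1)$, $x^0\in F$, $\nu_0,\sigma_0>0$ and symmetric positive semidefinite $G_i^0$ $(i\in I_0)$. Let $k=0$.

**Step 1** Obtain $(z_k,d^k)$ from (2), and stop if $z_k=0$. When $k=0$, put $\delta=\|d^0\|$.

**Step 2** Let $\lambda_k$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ for which

$$f_0(x^k+\lambda d^k)\le f_0(x^k)+\alpha\lambda g_0(x^k)^Td^k,\qquad f_i(x^k+\lambda d^k)\le0,\ i\in I.\tag{9}$$

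**Step 3** If $\|d^k\|\le\eta\delta$, put $\nu_{k+1}=\theta\nu_k$ and reset $\delta=\|d^k\|$. If not, put $\nu_{k+1}=\nu_k$.

**Step 4** Put $x^{k+1}=x^k+\lambda_kd^k$. Select $\sigma_{k+1}>0$ and symmetric positive semidefinite $G_i^{k+1}$ $(i\in I_0)$, increase $k$ by one, and return to Step 1.

To analyze Step 2, define

$$\omega_k(\lambda)=\max_{i\in I_0}\ \max_{0\le t\le\lambda}\big|\big(g_i(x^k+td^k)-g_i(x^k)\big)^Td^k\big|.$$

**Lemma 2** Under Assumption 1, a number $\lambda\in(0,1]$ satisfies (9) whenever

$$\omega_k(\lambda)\le|z_k|\min\Big\{(1-\alpha)\gamma_0,\ \sigma_k\min_{i\in I}\gamma_i\Big\}.$$

**Proof** The mean value theorem, (7) and the constraints of (2) give

$$f_0(x^k+\lambda d^k)-f_0(x^k)-\alpha\lambda g_0(x^k)^Td^k\le\lambda\big[\omega_k(\lambda)-(1-\alpha)\gamma_0|z_k|\big]\le0$$

and, for $i\in I$,

$$f_i(x^k+\lambda d^k)\le(1-\lambda)f_i(x^k)+\lambda q_i^k(d^k)+\lambda\omega_k(\lambda)\le\lambda\big[\omega_k(\lambda)-\gamma_i\sigma_k|z_k|\big]\le0.\qquad∎$$

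Since $\omega_k(\lambda)\to0$ as $\lambda\downarrow0$, Step 2 is finite. Thus Algorithm A is well defined, its iterates are feasible, and $f_0(x^k)$ decreases.

## 2 Global and superlinear convergence

Lemma 1 covers finite termination. In the lemmas and proofs below the sequence $\{x^k\}$ is infinite, so $z_k<0$ and $d^k\ne0$ for every $k$.

**Assumption 2** The sequences $\{x^k\}$, $\{G_i^k\}$ $(i\in I_0)$ and the positive sequence $\{\sigma_k\}$ are bounded.

**Lemma 3** Under Assumptions 1 and 2, $z_k\to0$.

**Proof** By (8), $\{d^k\}$ is bounded. The $g_i$ are uniformly continuous on bounded sets, so $\sup_k\omega_k(\lambda)\to0$ as $\lambda\downarrow0$.

Suppose that $|z_k|\ge\varepsilon>0$ on an infinite index set $K$. By (8), $\sigma_k$ is bounded away from zero on $K$. Lemma 2 then provides $\bar\lambda\in(0,1]$ such that (9) holds for all $\lambda\in(0,\bar\lambda]$ and $k\in K$. Hence $\lambda_k\ge\beta\bar\lambda$ on $K$, and (7) and (9) give

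$$f_0(x^{k+1})\le f_0(x^k)-\alpha\beta\bar\lambda\gamma_0\varepsilon,\quad k\in K.$$

As $f_0(x^k)$ is decreasing, it tends to $-\infty$. This is impossible because $\{x^k\}$ is bounded. ∎

**Assumption 3** (Mangasarian-Fromovitz condition) For each accumulation point $x^*$ of $\{x^k\}$ there is a vector $p$ such that $g_i(x^*)^Tp<0$ for all $i\in I$ with $f_i(x^*)=0$.

**Assumption 4** The sequence $\{v_k\}$ is bounded.

**Theorem 1** Under Assumptions 1–4, Algorithm A either stops at a Fritz John point of problem (1) or produces an infinite sequence $\{x^k\}$. In the second case $\{x^k\}$ has accumulation points, every one of them is a KKT point of problem (1), and $\{u^k\}$ is bounded.

**Proof** Accumulation points exist by Assumption 2 and lie in the closed set $F$. Put $s_k=\mu_k+\sum_{i\in I}u_i^k$. By (4) and the boundedness of $\{\sigma_k\}$, we have $s_k\ge\rho$ for some constant $\rho>0$. Since $\nu_k\le\nu_0$, Assumptions 2 and 4 then give $\|W_k\|\le Cs_k$ for some constant $C$.

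A symmetric positive semidefinite matrix $W$ satisfies $\|Wd\|^2\le\|W\|\,d^TWd$. Therefore (6) and Lemma 3 yield

$$\Big\|\frac{W_kd^k}{s_k}\Big\|^2\le\frac{2C\gamma_0}{\rho}|z_k|\to0,\qquad \sum_{i\in I}\frac{u_i^k}{s_k}|f_i(x^k)|\le\frac{\gamma_0}{\rho}|z_k|\to0.\tag{10}$$

Consider any subsequence on which $x^k$ converges, say to $x^*$. After refining it, $(\mu_k,u^k)/s_k\to(\bar\mu,\bar u)$, a nonnegative vector whose entries sum to one. Dividing (3) by $s_k$ and using (10), we obtain

$$\bar\mu g_0(x^*)+\sum_{i\in I}\bar u_ig_i(x^*)=0,\qquad \bar u_if_i(x^*)=0,\ i\in I.$$

If $\bar\mu=0$, the inner product of the first equation with the vector $p$ of Assumption 3 has a negative left side, which is absurd. So $\bar\mu>0$, and $x^*$ is a KKT point.

Finally, $\mu_k\le1$ by (4). A subsequence with $s_k\to\infty$ would therefore have a refinement as above with $\bar\mu=0$. Hence $\{s_k\}$ is bounded, and so is $\{u^k\}$. ∎

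**Assumption 5** (i) Each $f_i$, $i\in I_0$, is three times continuously differentiable. (ii) $G_i^k=\nabla^2f_i(x^k)$ for all $i\in I_0$ and all large $k$, and $\sigma_k\to0$. (iii) There are $a,b>0$ with $a\|d\|^2\le d^TG_0^kd\le b\|d\|^2$ for all $d$ and $k$.

**Lemma 4** Under Assumptions 2–5, we have $d^k\to0$, $\mu_k\to1$, and $\lambda_k=1$ for all large $k$. Moreover,

$$\mu_kg_0(x^{k+1})+\sum_{i\in I}u_i^kg_i(x^{k+1})=o(\|d^k\|),\tag{11}$$

$$f_i(x^{k+1})=o(\|d^k\|)\quad\text{whenever }u_i^k>0.\tag{12}$$

**Proof** Since $\tau>1$, (8) gives $\|d^k\|=o(\sigma_k)$, and in particular $d^k\to0$. The iterates are bounded, so the Taylor remainders below are uniform in $k$. By (7), for large $k$,

$$\begin{aligned}f_0(x^k+d^k)-f_0(x^k)-\alpha g_0(x^k)^Td^k&=(1-\alpha)g_0(x^k)^Td^k+\tfrac12(d^k)^TG_0^kd^k+O(\|d^k\|^3)\\&\le-(\tfrac12-\alpha)a\|d^k\|^2+O(\|d^k\|^3),\end{aligned}$$

and, for $i\in I$,

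$$f_i(x^k+d^k)=q_i^k(d^k)+O(\|d^k\|^3)\le-\frac{\gamma_i}{\gamma_0}a\sigma_k\|d^k\|^2+O(\|d^k\|^3).$$

Both bounds are eventually negative, so $\lambda_k=1$. If $u_i^k>0$, then $q_i^k(d^k)=\gamma_i\sigma_kz_k=o(\|d^k\|)$ by (5) and (8). This proves (12).

By Theorem 1, $\{u^k\}$ is bounded, so (4) gives $\mu_k\to1$. Also $\nu_k\to0$: otherwise $\delta>0$ would eventually stay fixed in Step 3 with $\|d^k\|>\eta\delta$, contrary to $d^k\to0$. Now substitute $g_i(x^{k+1})=g_i(x^k)+G_i^kd^k+O(\|d^k\|^2)$ in the left side of (11). By (3), it becomes

$$\big[(\mu_k-1)G_0^k-(\nu_k+\sigma_kv_k)E\big]d^k+O(\|d^k\|^2)=o(\|d^k\|).\qquad∎$$

**Theorem 2** Let Assumptions 2–5 hold, and let Algorithm A produce an infinite sequence $\{x^k\}$. Then $\{x^k\}$ converges to a KKT point $x^*$ of problem (1), and $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.

**Proof** Let $x^*$ be an accumulation point, which is a KKT point by Theorem 1. Put $t_k=\|x^{k+1}-x^*\|$. We claim that for each $\varepsilon\in(0,1)$ there are $r>0$ and $k_0$ such that

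$$k\ge k_0,\quad \|x^k-x^*\|\le r\quad\Longrightarrow\quad t_k\le\varepsilon\|d^k\|.\tag{13}$$

If not, then for some $\varepsilon$ there is a subsequence on which $x^k\to x^*$ and $t_k>\varepsilon\|d^k\|$. On it $0<t_k\to0$, and the right sides of (11) and (12) are $o(t_k)$. Refine it so that

$$\frac{x^{k+1}-x^*}{t_k}\to h,\qquad u^k\to u^*,\qquad J=\{i\in I:u_i^k>0\}\ \text{is constant}.$$

Here $\|h\|=1$. For $i\in J$, (12) gives first $f_i(x^*)=0$ and then

$$g_i(x^*)^Th=\lim\frac{f_i(x^{k+1})-f_i(x^*)}{t_k}=0.$$

The limit of (11) is $g_0(x^*)=-\sum_{i\in J}u_i^*g_i(x^*)$, so $g_0(x^*)^Th=0$ as well. Hence, for every $i\in\{0\}\cup J$,

$$\frac{h^Tg_i(x^{k+1})}{t_k}=\frac{h^T\big(g_i(x^{k+1})-g_i(x^*)\big)}{t_k}\to h^T\nabla^2f_i(x^*)h.$$

Multiplying (11) by $h^T/t_k$ and passing to the limit, we find

$$h^T\nabla^2f_0(x^*)h+\sum_{i\in J}u_i^*\,h^T\nabla^2f_i(x^*)h=0.$$

But $\nabla^2f_i(x^*)$ is the limit of $G_i^k$ along the subsequence. So the first term is at least $a$ and the others are nonnegative. This contradiction proves (13).

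Enlarge $k_0$ so that $\lambda_k=1$ for $k\ge k_0$. Then $\|d^k\|\le t_k+\|x^k-x^*\|$, and the conclusion of (13) implies

$$\|x^{k+1}-x^*\|\le\frac{\varepsilon}{1-\varepsilon}\|x^k-x^*\|.\tag{14}$$

Take $\varepsilon=\frac13$. Some iterate with $k\ge k_0$ lies within distance $r$ of $x^*$, and from then on (14) at least halves the distance at every step. Thus $x^k\to x^*$. It follows that, for every $\varepsilon\in(0,1)$, inequality (14) holds for all large $k$. This is the asserted rate. ∎

**Remark** Step 3 enters the proof of Theorem 1 only through $0<\nu_k\le\nu_0$, and the proof of Theorem 2 only through the further fact that $\nu_k\to0$. Under the same assumptions, Theorem 1 therefore holds for any bounded positive sequence $\{\nu_k\}$, and Theorem 2 for any positive sequence tending to zero.
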